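# HOW MANY RESTORATIONS DOES DYNAMIC CONTROL OF INFEASIBILITY NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DCI method of Bielschowsky and Gomes restores feasibility only when an iterate leaves a trust cylinder. We determine the worst-case exponent of the number of restorations. We consider bounded runs with regular constraints, horizontal steps and multiplier errors of the order of the projected gradient, and restorations that are not called prematurely and that reduce the infeasibility by a fixed factor. On a $C^s$ problem with $d$ degrees of freedom, such a run makes $O(\varepsilon^{-\min\{1,d/s\}})$ restorations before reaching accuracy $\varepsilon$. We construct problems on the unit sphere where every such run from a given point, if it uses no second order corrections, needs this many, up to a logarithmic factor when $s=d$. A single problem forces the same exponent at all small tolerances.

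**Key words.** nonlinear programming, trust cylinders, restoration, worst-case complexity, near-critical values.

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction.

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^s$, for an integer $s\ge2$. We write $d=n-m\ge1$ and $L(x,\lambda)=f(x)+\lambda^Th(x)$. The least squares multiplier is $\lambda_{LS}(x)$, and $g_p(x)=\nabla_xL(x,\lambda_{LS}(x))$ is the projected gradient.

Bielschowsky and Gomes [1] proposed to solve (1.1) by *dynamic control of infeasibility* (DCI). Their method takes tangential, or horizontal, steps while $\|h\|$ stays below a radius proportional to $\|g_p\|$, and calls a restoration when this fails. They proved global and local convergence, and observed that about two thirds of the iterations in their tests needed no restoration. Their theory does not say how large this saving can be guaranteed to be.

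Complexity bounds are available for related methods, including trust funnels (Curtis, Robinson and Samadi [4]) and inexact restoration (Bueno and Martínez [2]). Closest to our question is the switching method of Gratton and Toint [5]. They bound the sum of the optimality residuals over its normal steps, which gives $O(\varepsilon^{-1})$ normal steps with residual above $\varepsilon$. The classical slow examples of Cartis, Gould and Toint [3] count iterations of unconstrained methods. They are fitted to one trajectory, which is unbounded, whereas [1] assumes bounded iterates.

We show that, under the hypotheses of Section 2, the worst-case number of restorations has exponent

$$\beta=\min\{1,\ d/s\}. \tag{1.2}$$

For $s>d$, DCI therefore does better than $\varepsilon^{-1}$, without knowing $s$ or using higher derivatives. The number of restorations is smaller than any power of $1/\varepsilon$ for $C^\infty$ data, and at most logarithmic for analytic data.

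The main result is that (1.2) cannot be improved. The hard problem is fixed before the Hessian approximations, multipliers, cylinder radii and restoration procedure are chosen, and it defeats all choices that satisfy the hypotheses with a given constant. Its objective has a winding valley with many nearly flat passages. The cylinder closes at each passage, and the infeasibility accumulated since the previous one has to be removed.

Two classical ideas are used. The upper bound rests on Yomdin's estimates for near-critical values [12, 13], which Tadić and Doucet [9] applied to the bias of stochastic gradient methods. The valley is a quantitative version of Whitney's example [11], ordered like Peano's curve [8]. What we add is the link between restorations and near-critical values, and the proof that every run must visit all the passages.

Section 2 recalls the algorithm and lists the hypotheses. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 discusses what remains open.

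## 2. The DCI algorithm.

Let $n_p=\|g_p\|/(1+\|\nabla f\|)$. Iteration $k\ge1$ goes from $x^{k-1}$ to an intermediate point $x_c^k$ and then to $x^k$. Put $g_k=\|g_p(x_c^k)\|$, $L_c^k=L(x_c^k,\lambda^k)$, and

$$\Delta L_H^k=L(x^k,\lambda^k)-L_c^k,\qquad \Delta L_V^k=L_c^k-L(x^{k-1},\lambda^{k-1}).$$

ALGORITHM 2.1 ([1, Algorithm 2.1], condensed). *The parameters satisfy $0<\eta_1\le\frac12$, $0<\alpha_R<1$ and $\Delta_{min}>0$.*

1. *Vertical step.* Set $x_c=x^{k-1}$ and choose a provisional radius $\rho$. If $\|h(x_c)\|>\rho$, move $x_c$ to a point where $\|h\|\le\rho$. Then choose $\rho\in[10^{-4}n_p(x_c)\rho_{max},\,n_p(x_c)\rho_{max}]$. Repeat the last two operations until $\|h(x_c)\|\le\rho$. This gives $x_c^k$ and $\rho^k$. Choose $\lambda^k$.
2. *Test.* Stop if $g_k=0$.
3. *Updates.* Halve $\rho_{max}$ if $\Delta L_V^k\ge\frac12[L_{ref}-L(x^{k-1},\lambda^{k-1})]$. Then set $L_{ref}=L_c^k$ if $\Delta L_V^k>-\frac12\Delta L_H^{k-1}$.
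4. *Horizontal step.* Start with $\Delta\ge\Delta_{min}$. Find $\delta_t$, with $\nabla h(x_c^k)\delta_t=0$ and $\|\delta_t\|\le\Delta$, that reduces $q(\delta)=\nabla f(x_c^k)^T\delta+\frac12\delta^TB^k\delta$ at least as much as the Cauchy step. Let $x_+=x_c^k+\delta_t+\delta_{soc}$, where the second order correction $\delta_{soc}$ is optional. Accept $x^k=x_+$ if $\|h(x_+)\|\le2\rho^k$ and $L(x_+,\lambda^k)-L_c^k\le\eta_1q(\delta_t)$. Otherwise multiply $\Delta$ by $\alpha_R$ and try again.

For $k=1$, step 3 only initializes $L_{ref}$, to any value in $[L_c^1,\infty]$. We denote by $\rho_{max}^k$ the value of $\rho_{max}$ after iteration $k$.

Given $K\ge2$, we call a finite or infinite run *$K$-regular* if it satisfies the following hypotheses.

**R1 (Problem).** The convex hull of the iterates $x^k,x_c^k$ has diameter at most $K$. Within distance 1 of it, $f$, $h$ and their derivatives up to order $s$ are bounded by $K$. At the iterates, the smallest singular value of $\nabla h$ is at least $1/K$.

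**R2 (Parameters).** We have $1/K\le\rho_{max}^0\le K$ and $\eta_1,\alpha_R,\Delta_{min}\ge1/K$. Also, $\|B^k\|\le K$, and every trial step has $\|\delta_{soc}\|\le K\|\delta_t\|^2$.

**R3 (Steps and multipliers).** The accepted step has $\|\delta_t\|\le Kg_k$, and $\|\lambda^k-\lambda_{LS}(x_c^k)\|\le Kg_k$.

**R4 (Restoration).** The provisional radius is at least $n_p(x^{k-1})\rho_{max}/K$. If $x_c^k\ne x^{k-1}$, then

$$\|x_c^k-x^{k-1}\|\le K\|h(x^{k-1})\|,\qquad \|h(x_c^k)\|\le(1-1/K)\|h(x^{k-1})\|.$$

R1, R2 and the length bound in R4 are quantitative forms of H1–H4 in [1]. R3 corresponds to conditions (3.29) and (3.30) there, under which all accumulation points are proved stationary. Its first part holds whenever the $B^k$ are uniformly positive definite. The other two requirements in R4 are ours. They exclude restorations that are called deep inside the cylinder or that achieve almost nothing.

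A *restoration* is a nonzero step from $x^{k-1}$ to $x_c^k$. Let $R(\varepsilon)$ be the number of restorations, over the whole run, that start where $\|h\|+\|g_p\|\ge\varepsilon$. This includes all those made before accuracy $\varepsilon$ is first reached.

## 3. The upper bound.

Throughout this section the run is $K$-regular, and $C,c$ denote positive constants depending only on $K$, $n$ and $s$. Three lemmas prepare Theorem 3.4. The first follows the proofs of [1, Lemmas 3.1, 3.2 and 3.5]. We include the argument because we need uniform constants.

LEMMA 3.1. *We have $\rho_{max}^k\ge c$ for all $k$, and*

$$\|h(x_c^k)\|+\|h(x^k)\|+\|x^k-x_c^k\|\le Cg_k, \tag{3.1}$$

$$\|h(x^k)-h(x_c^k)\|\le Cg_k^2, \tag{3.2}$$

$$|\Delta L_V^{k+1}|\le Cg_k\|h(x^k)\|, \tag{3.3}$$

$$\Delta L_H^k\le-cg_k^2. \tag{3.4}$$

*Proof.* Steps 1 and 3 give $c\rho_{max}^kg_k\le\rho^k\le2\rho_{max}^kg_k$. With R2 and R3, this yields (3.1). Since $\delta_t$ is tangent, Taylor's formula yields (3.2).

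By R4, $\|x_c^{k+1}-x_c^k\|\le Cg_k$. By R1, $\lambda_{LS}$ and $g_p$ are Lipschitz on the set of iterates, so $\|\lambda^{k+1}-\lambda^k\|\le Cg_k$. Moreover, $\|\nabla_xL(\cdot,\lambda^k)\|\le Cg_k$ on the segment from $x^k$ to $x_c^{k+1}$. Now (3.3) follows from R4 and

$$\Delta L_V^{k+1}=L(x_c^{k+1},\lambda^k)-L(x^k,\lambda^k)+(\lambda^{k+1}-\lambda^k)^Th(x_c^{k+1}).$$

A trial step with $\Delta\le c\min\{g_k,\sqrt{\rho^k}\}$ satisfies

$$q(\delta_t)\le-\tfrac12g_k\Delta,\qquad L(x_+,\lambda^k)-L_c^k\le q(\delta_t)+C\Delta^2,\qquad \|h(x_+)\|\le\rho^k+C\Delta^2,$$

so it is accepted if $c$ is small. The final radius is thus at least a constant times $\min\{g_k,\sqrt{\rho^k}\}$, and the Cauchy decrease gives

$$\Delta L_H^k\le-cg_k\min\{g_k,\sqrt{\rho^k}\}\le-c\,g_k^2\sqrt{\rho_{max}^k}. \tag{3.5}$$

By (3.3), $|\Delta L_V^{k+1}|\le C\rho_{max}^kg_k^2$. Hence $\Delta L_V^{k+1}<-\frac12\Delta L_H^k$ once $\rho_{max}^k$ is below a constant.

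After iteration $k$ we always have $L_{ref}\ge L_c^k$, because at each iteration either $L_{ref}$ is reset or $L_c$ decreases. Therefore $-\Delta L_H^k\le L_{ref}-L(x^k,\lambda^k)$, and no halving occurs below that constant. This proves $\rho_{max}^k\ge c$, and (3.5) becomes (3.4). □

The sequence $L_c^k$ need not be monotone. In [1, Lemma 3.4], its increase after iteration $i$ is bounded by $\frac12(L_{ref}-L_c^i)$, which is too large for our purpose. The second lemma replaces this term by the infeasibility.

LEMMA 3.2. *We have $\sum_kg_k^2\le C$. The iteration indices can be split into at most $C$ intervals such that, for $i<j$ in the same interval,*

$$c\sum_{k=i}^{j-1}g_k^2\le L_c^i-L_c^j+\|h(x_c^i)\|. \tag{3.6}$$

*Proof.* Call $k$ *bad* if $\Delta L_V^{k+1}>-\frac12\Delta L_H^k$. If $k$ is not bad, then $L_c^{k+1}-L_c^k\le\frac12\Delta L_H^k$.

Let $a<b$ be consecutive bad indices, and suppose that iteration $b+1$ does not halve $\rho_{max}$. Its test uses $L_{ref}=L_c^{a+1}$, so

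$$L_c^{b+1}-L_c^{a+1}<\tfrac12\big[L(x^b,\lambda^b)-L_c^{a+1}\big]\le\tfrac14\sum_{k=a+1}^b\Delta L_H^k.$$

Suppose now that no halving occurs in iterations $i+1,\dots,j$, and put $S=\sum_{k=i}^{j-1}g_k^2$. Adding the preceding estimates and using (3.4), we get

$$cS\le L_c^i-L_c^j+|\Delta L_V^{b+1}|, \tag{3.7}$$

where $b$ is the first bad index in $[i,j)$. If there is none, the last term is omitted. The right side of (3.7) is bounded, and there are at most $C$ halvings. Thus $\sum_kg_k^2\le C$.

Restorations do not increase $\|h\|$, so (3.2) and (3.3) give

$$|\Delta L_V^{b+1}|\le Cg_b\big(\|h(x_c^i)\|+S\big).$$

If $g_b\le\gamma$, for a small constant $\gamma$, then (3.7) implies (3.6). At most $C$ indices have $g_k>\gamma$. We cut the sequence after each of them and before each halving. □

The third lemma says that nearly stationary iterates have few essentially different values. We use Yomdin's theorem for polynomials [12, 13]: *if $P$ has degree at most $s$ in $d$ variables and $u>0$, then the image under $P$ of $\{z\in[0,1]^d:\|\nabla P(z)\|\le u\}$ is covered by $C(d,s)$ intervals of length $u$.* The passage to $C^s$ functions by subdivision is also his.

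LEMMA 3.3. *For $u>0$, the set $\{L_c^k:\|h(x_c^k)\|+g_k\le u\}$ is covered by $C(1+u^{-\beta})$ intervals of length $u$.*

*Proof.* The values $L_c^k$ are bounded, so we may assume that $u$ is small and $\beta=d/s$. By R1 and the implicit function theorem, each iterate in question is within $Cu$ of a feasible point $\bar x$. There $\|g_p(\bar x)\|\le Cu$ and $|L_c^k-f(\bar x)|\le Cu$. For the same reason, these points are covered by at most $C$ charts $\psi:[0,1]^d\to\{h=0\}$ with $C^s$ norm at most $C$. At the corresponding parameters, $\|\nabla(f\circ\psi)\|\le Cu$.

Divide $[0,1]^d$ into at most $Cu^{-d/s}$ cubes of side at most $u^{1/s}$, and rescale each to unit size. On a rescaled cube, $f\circ\psi$ differs from its Taylor polynomial $P$ of degree $s-1$ by at most $Cu$, both in value and in gradient. The points of interest therefore satisfy $\|\nabla P\|\le Cu$. By Yomdin's theorem, each cube accounts for at most $C$ intervals of length $u$. □

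THEOREM 3.4. *Every $K$-regular run satisfies $R(\varepsilon)\le C\varepsilon^{-\min\{1,d/s\}}$ for $0<\varepsilon\le1$, with $C=C(K,n,s)$.*

*Proof.* A restoration starts from $x^{k-1}$ only if $\|h(x^{k-1})\|$ exceeds the provisional radius or a radius chosen at $x^{k-1}$. Since $\rho_{max}\ge c$, in both cases

$$\|g_p(x^{k-1})\|\le C\|h(x^{k-1})\|. \tag{3.8}$$

For $0<u\le K$, let $I(u)$ be the set of iterations $k$ that make a restoration with $u\le\|h(x^{k-1})\|<2u$. By (3.8) and R4, these satisfy $\|h(x_c^k)\|+g_k\le Cu$. By Lemma 3.3, their values $L_c^k$ are covered by $Cu^{-\beta}$ intervals of length $u$.

Take $i<j$ in $I(u)$, in the same index interval of Lemma 3.2, with $|L_c^i-L_c^j|\le u$. Let $\nu$ be the number of elements of $I(u)$ in $(i,j]$. Each of them reduces $\|h\|$ by at least $u/K$, and only horizontal steps can increase $\|h\|$. By (3.2) and (3.6),

$$\frac{\nu u}{K}\le\|h(x_c^i)\|+C\sum_{k=i}^{j-1}g_k^2\le Cu.$$

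Hence $\nu\le C$. Each covering interval thus contains $L_c^k$ for at most $C$ indices $k\in I(u)$, and $|I(u)|\le Cu^{-\beta}$.

By (3.8), a restoration counted in $R(\varepsilon)$ starts where $c\varepsilon\le\|h\|\le K$. Summing over $u=2^lc\varepsilon$, $l\ge0$, finishes the proof. □

COROLLARY 3.5. *For a $K$-regular run with $C^\infty$ data, $R(\varepsilon)=O(\varepsilon^{-a})$ for every $a>0$. With real analytic data, $R(\varepsilon)=O(\log(1/\varepsilon))$. The constants depend on the problem and the run.*

*Proof.* In the first case, R1 holds for every $s$ after enlarging $K$.

In the second case, Łojasiewicz's gradient inequality [6] on the feasible manifold gives $|f(x)-f(x^*)|=O(\|g_p(x)\|)$ near each regular stationary point $x^*$. By compactness, for small $u$ the values in Lemma 3.3 lie within $O(u)$ of a finite set. The preceding proof then gives $|I(u)|=O(1)$. □

The step bound in R3 cannot be omitted from Theorem 3.4. Take $f=4\varepsilon x_1$ and $h=x_1^2+x_2^2-1$, with $\varepsilon$ small. Start at $(0,1)$, and use $B^k=0$, least squares multipliers, Gauss–Newton restorations and no corrections.

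While $x_2\ge\frac12$ and $\rho_{max}$ is unchanged, $g_k$ and $\rho^k$ are of order $\varepsilon$. A trial step is rejected if $\Delta^2>3\rho^k$ and accepted if $\Delta^2\le\rho^k$, so accepted steps have length of order $\varepsilon^{1/2}$. Then $-\Delta L_H^k$ is of order $\varepsilon^{3/2}$ while $\Delta L_V^{k+1}=O(\varepsilon^2)$, so $\rho_{max}$ does remain unchanged. Each step raises $h$ by an amount of order $\varepsilon$. Crossing this arc therefore takes of the order of $\varepsilon^{-1/2}$ restorations, although $d=1$ and $s$ is arbitrary.

## 4. The lower bound.

From now on,

$$x=(z,x_{d+1})\in\mathbb R^d\times\mathbb R,\qquad h(x)=\|x\|^2-1,$$

and $f$ depends only on $z$. In this section, $C$ and $c$ depend only on $d$ and $s$. Dependence on $K$ is shown explicitly.

We need two lemmas. The first packs a long polygonal path into a small box, so that edges far apart along the path are also apart in space.

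LEMMA 4.1. *For each $\ell\ge1$ there is a simple polygonal path $P_\ell\subset\mathbb R^d$ from $0$ to a point $a^\ell$, contained in the box $\prod_i[0,a_i^\ell]$, with the following properties.*

*(i) It has $3^\ell-1$ edges $E_1,E_2,\dots$, each parallel to an axis and of length at least 1. Consecutive edges may be collinear.*

*(ii) For $e\ge2$, the $e$-th edge counted from either endpoint is at distance at least $(e/3)^{1/s}$ from that endpoint. Also, $\|a^\ell\|\ge3^{(\ell-1)/s}$.*

*(iii) If $e'\ge e+2$, then $\operatorname{dist}(E_e,E_{e'})^s\ge(e'-e)/9$.*

*(iv) $\|a^\ell\|\le C\,3^{\ell/\min\{d,s\}}$ if $s\ne d$, and $\|a^\ell\|\le C\ell\,3^{\ell/d}$ if $s=d$.*

*Proof.* Let $P_0$ be the point $a^0=0$. To build $P_{\ell+1}$, take the coordinate $i\equiv\ell+1\pmod d$. Place three copies of the box of $P_\ell$ in a row along the $i$-th axis, separated by gaps of width $\gamma_\ell=3^{\ell/s}$. Reflect the middle copy, within its box, in every coordinate except the $i$-th. Two segments of length $\gamma_\ell$ in the $i$-th direction, the *connectors*, join the three copies into one path. This gives (i). By induction, the path is symmetric about the center of its box.

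For (ii), suppose $3^l<e\le3^{l+1}$. Then $E_e$ either lies beyond the first connector of the initial copy of $P_{l+1}$, or leaves $a^{l+1}$ in a positive direction. In both cases one coordinate is at least $\gamma_l\ge(e/3)^{1/s}$ along $E_e$. Symmetry handles the other endpoint, and clearly $\|a^\ell\|\ge\gamma_{\ell-1}$.

We prove (iii) for $P_{\ell+1}$, noting that $e'-e<3^{\ell+1}$. Edges in the same copy are covered by induction. Three cases remain.

- If a connector lies strictly between the two edges, their distance is at least $\gamma_\ell$.
- If both are connectors, then $\ell\ge1$ and their distance is $\|a^\ell\|\ge3^{(\ell-1)/s}$.
- If one is a connector and the other lies in an adjacent copy, the point of the connector nearest to any point of that copy is their common corner. So (ii) applies.

Finally, each side of the box is tripled once every $d$ levels. Hence $\|a^\ell\|\le C\sum_{l<\ell}3^{(\ell-l)/d+l/s}$, which gives (iv). □

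Consider a simple polygonal path in $\{\|z\|\le\frac14\}$ with axis-parallel edges $E_1,\dots,E_N$, where $N\le\infty$. Attach to it nonincreasing *scales* $r_e$ and *weights* $w_e$ in $(0,1]$. We call the path *admissible* if $E_e$ has length at least $r_e$, if $r_{e+1}\ge c_0r_e$ and $w_{e+1}\ge c_0w_e$, and if

$$\operatorname{dist}(E_e,E_{e'})^s\ge c_0\sum_{i=e}^{e'}r_i^s\qquad\text{for } e'\ge e+2. \tag{4.1}$$

Here $c_0>0$ is a small constant depending only on $d$ and $s$. When $N=\infty$, we also require that the edges converge to a point and that $w_e\to0$.

The second lemma turns such a path into a valley that costs one restoration per edge. It uses Whitney's extension theorem [10], with the norm estimate of [7, Chapter I]. *Let $F_\alpha$, $|\alpha|\le s$, be continuous functions on a compact subset $X$ of the unit ball. Suppose that they and the quotients*

$$\|z-z'\|^{|\alpha|-s}\,\Big|F_\alpha(z)-\sum_{|\gamma|\le s-|\alpha|}F_{\alpha+\gamma}(z')\frac{(z-z')^\gamma}{\gamma!}\Big| \tag{4.2}$$

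*are bounded by $A$, and that the quotients tend to zero uniformly with $\|z-z'\|$. Then the $F_\alpha$ are the derivatives on $X$ of a function on $\mathbb R^d$ with $C^s$ norm at most $CA$.*

LEMMA 4.2. *There is $\kappa=\kappa(K,d,s)>0$ with the following property. For every admissible path, there are $f$ with $\|f\|_{C^s}\le1$ and a feasible $x^0$ such that, for each edge index $e$, every $K$-regular run from $x^0$ makes at least $e-1$ restorations or nonzero second order corrections before it reaches an iterate with $\|g_p\|<\kappa w_er_e^s$.*

*Proof.* By Lemma 3.1, there is $\Lambda=\Lambda(K,d,s)\ge K$, independent of $f$, such that (3.1) and (3.2) hold with $C=\Lambda$ and (3.4) holds with $c=1/\Lambda$. Put $M=48\Lambda^2$. We shall take $\tau,\eta>0$ small in terms of $\Lambda$, and then $\zeta\in(0,\eta)$ small in terms of $\eta$ and $\Lambda$.

*Step 1: coordinates along the path.* Round each corner $E_e\cap E_{e+1}$ with a copy of one fixed smooth arc, scaled to a small constant times $r_{e+1}$. This gives a smooth unit speed curve $\Gamma(t)$. Let $\Gamma(t_e)$ be the midpoint of $E_e$, so that

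$$0.4(r_e+r_{e+1})\le t_{e+1}-t_e\le C.$$

We use parameters from $t_1-r_1/10$ up to an endpoint $T$, which is $t_N+r_N/10$ if $N<\infty$ and $\lim t_e$ otherwise. *Part $e$* means $t_e\le t\le t_{e+1}$. The end pieces are assigned to parts 1 and $N$.

By (4.1), a point $z$ within distance $cr_e$ of part $e$ has a unique nearest point $\Gamma(t)$ on the curve. Write $z=\Gamma(t)+y$. In this tube, $t$ and $y$ are smooth functions of $z$, with derivatives of order $j$ bounded by $Cr_e^{1-j}$ for $1\le j\le s+1$. Moreover,

$$\nabla t=\frac{\Gamma'}{1-y^T\Gamma''},\qquad \nabla\big(\tfrac12\|y\|^2\big)=y.$$

*Step 2: the objective.* Let $J_e=[t_e+0.1r_e,\ t_e+0.3r_e]$ for $e<N$, and let $\sigma_e=\zeta w_er_e^s$. We define a slope $\sigma(t)$ and a transverse curvature $\omega(t)$. On the component of the complement of $\bigcup J_i$ that contains $t_e$, put

$$\sigma=\sigma_e,\qquad \omega=w_er_e^{s-2}.$$

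Interpolate both across each $J_e$ with a fixed smooth monotone profile. Then add to $\sigma$ the bump $\eta w_er_e^{s-1}\chi((t-t_e)/r_e)$, where $\chi\ge0$ is smooth, is supported in $(0.1,0.3)$ and has integral 1. On part $e$, the ratio $b=\sigma/\omega$ satisfies

$$0<b\le C\eta r_e,\qquad |b'|\le C\eta. \tag{4.3}$$

In the tube, define

$$F(z)=\int_t^T\sigma+\tfrac12\,\omega(t)\|y\|^2,\qquad \Omega=\{z:\|y\|\le Mb(t)\}.$$

For small $\eta$, the set $\Omega$ lies in the inner half of the tube. On part $e$, the derivatives of $F$ of order $j$ are bounded by $Cw_er_e^{s-j}$ for $1\le j\le s+1$. The integral of $\sigma$ over part $e$ is at most $Cw_er_e^s$, and these numbers have bounded sum by (4.1).

We apply Whitney's theorem to the derivatives of $F$ on $\Omega$. Take two points $z,z'$ lying, in either order, in parts $e\le e'$. If $\|z-z'\|\le cr_e$, the segment between them stays in the tube, and Taylor's formula bounds (4.2) by $Cw_e\|z-z'\|/r_e$. Otherwise, each term of (4.2) that contains a derivative of positive order contributes at most $Cw_e$, while

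$$|F(z)-F(z')|\le Cw_e\sum_{i=e}^{e'}r_i^s\le Cw_e\|z-z'\|^s.$$

The last inequality is immediate for $e'\le e+2$, and follows from (4.1) for $e'\ge e+3$. Thus (4.2) is always at most $Cw_e$.

If $N=\infty$, we assign zero value and zero derivatives to the limit point of the path. This is a continuous extension because $w_e\to0$. The quotients tend to zero uniformly, by the first estimate for bounded $e$ and by the bound $Cw_e$ for large $e$.

Let $f$ be $\tau$ times the resulting extension. Then $\|f\|_{C^s}\le C\tau\le1$. On $\Omega$, (4.3) gives $|\omega'|\,\|y\|^2\le CM^2\eta\sigma$ and $|y^T\Gamma''|\le CM\eta$. For small $\eta$, we therefore have the orthogonal decomposition

$$\nabla f=\tau(\omega y-a\Gamma'),\qquad \sigma/4\le a\le3\sigma,$$

and in particular

$$\tau\sigma/4\le\|\nabla f\|\le\tau(M+3)\sigma\le C\tau Mb\qquad\text{on }\Omega. \tag{4.4}$$

Choose $x^0$ on the sphere with $z=\Gamma(t_1)$. Then $x_c^1=x^0$.

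*Step 3: one iteration.* We say that an iterate lies in $\Omega$ if its $z$-component does. By (3.1), $|h|\le C\Lambda\tau$ throughout the run. Iterates in $\Omega$ thus have $\|x\|^2\ge\frac12$ and $\|z\|\le\frac12$, whence

$$\tfrac12\|\nabla f\|^2\le\|g_p\|^2\le\|\nabla f\|^2. \tag{4.5}$$

Suppose $x_c^k\in\Omega$, and put $G=\|\nabla f(x_c^k)\|$ and $\delta=x^k-x_c^k$. We have $\|\delta\|\le\Lambda G$, $|\lambda^k|\le C\Lambda\tau$ and $\|\nabla^2f\|\le C\tau$. For small $\tau$, (3.2), (3.4) and Taylor's formula give

$$-2\Lambda G^2\le f(x^k)-f(x_c^k)\le-\frac{G^2}{3\Lambda},\qquad \nabla f(x_c^k)^T\delta\le-\frac{G^2}{4\Lambda}. \tag{4.6}$$

In particular, $\|\delta\|\ge G/(4\Lambda)$.

Let $b$ be evaluated at $x_c^k$, in part $e$. By (3.1), R4 and (4.4), for small $\tau$,

$$\|\delta\|+\|x_c^{k+1}-x^k\|\le\frac{Mb}{10},\qquad 2\Lambda^2|h(x^k)|\le\frac{Mb}{10}. \tag{4.7}$$

By (4.3), for small $\eta$ these two moves stay in the tube and change $t$ by less than $c_0r_e/10$ in total.

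*Step 4: the run cannot leave the valley.* Define

$$\Psi(x)=\|y\|+2\Lambda^2|h(x)|-Mb(t).$$

We claim that $\Psi\le0$ and $t\ge t_1$ at all iterates, up to the first $x_c^k$ with $t\ge t_N$ if $N$ is finite. In particular, these iterates lie in $\Omega$. The claim holds at $x^0$. Assume that it holds up to $x_c^k$.

The function $\|y\|-Mb(t)$ is 2-Lipschitz along the two moves, by (4.3). If $\|y\|\le Mb/2$ at $x_c^k$, then (4.7) gives

$$\Psi(x^k)\le\big(\tfrac12-1+\tfrac2{10}+\tfrac1{10}\big)Mb<0.$$

If instead $\|y\|>Mb/2$, the unit vectors $\nabla f/G$ and $y/\|y\|$ differ by at most $a/(\omega\|y\|)\le6/M$. By (4.6), the derivative of $\|y\|$ along $\delta$ is at most

$$-\frac G{4\Lambda}+\frac{6\Lambda G}M=-\frac G{8\Lambda}.$$

Along the step, $\|y\|\ge0.4Mb$, so the Hessian of $\|y\|$ is bounded by $C/(Mb)$. Hence

$$\Psi(x^k)-\Psi(x_c^k)\le-\frac G{8\Lambda}+\frac{C\Lambda^2G^2}{Mb}+2\Lambda^3G^2+CM\eta\Lambda G.$$

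Since $G\le C\tau Mb$ and $G\le C\tau$, this is negative for small $\tau$ and $\eta$. In both cases, $\Psi(x^k)\le0$.

By R4, a restoration from $x^k$ raises $\|y\|-Mb(t)$ by at most $2\Lambda|h(x^k)|$, and lowers $2\Lambda^2|h|$ by at least that amount. So $\Psi(x_c^{k+1})\le0$, and both new iterates lie in $\Omega$.

To see that $t\ge t_1$, consider $f+|h|/(3\Lambda^2)$. It does not increase in a horizontal step, by (3.2) and (4.6). In a restoration it changes by at most $(C\tau\Lambda-1/(3\Lambda^3))|h(x^k)|\le0$. Thus $f\le f(x^0)$ at the new iterates, which on $\Omega$ forces $t\ge t_1$. The claim follows.

*Step 5: counting.* Let $k_e$ be the first index with $t(x_c^{k_e})\ge t_e$. By Step 3, all iterates up to $x_c^{k_e}$ have $t<t_e+r_e/10$. They therefore have $\sigma\ge\sigma_e$ and, by (4.4) and (4.5), $\|g_p\|\ge\tau\sigma_e/8$. Set $\kappa=\tau\zeta/8$. A run that reaches $\|g_p\|<\kappa w_er_e^s$ must first pass through the indices $k_1<\dots<k_e$.

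It remains to show that a restoration or a correction occurs between $x_c^{k_i}$ and $x_c^{k_{i+1}}$, for each $i<e$. At these two points $\sigma\le\sigma_i$, so

$$|h|\le\Lambda\tau(M+3)\sigma_i,\qquad \tfrac12\omega\|y\|^2\le\tfrac12M^2b\,\sigma\le\sigma_i. \tag{4.8}$$

The whole bump on $J_i$ lies between them. Consequently

$$f(x_c^{k_i})-f(x_c^{k_{i+1}})\ge\tau(\eta-\zeta)w_ir_i^s.$$

Suppose that only uncorrected horizontal steps are taken between the two points. Each is orthogonal to its starting point, so it raises $h$ by exactly $\|\delta\|^2$. By (4.6),

$$\|\delta\|^2\ge\frac{G^2}{16\Lambda^2}\ge\frac{f(x_c^k)-f(x^k)}{32\Lambda^3}.$$

Summing and comparing with (4.8) gives $\eta-\zeta\le64\Lambda^4(M+3)\zeta$. This is false for small $\zeta$. □

We can now state the main result.

THEOREM 4.3. *Let $d\ge1$, $s\ge2$, $K\ge2$ and $\beta=\min\{1,d/s\}$, and let $h(x)=\|x\|^2-1$ on $\mathbb R^{d+1}$. There are $c_K,\varepsilon_K>0$, depending only on $K,d,s$, such that the following hold.*

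*(i) For each $\varepsilon\le\varepsilon_K$, there are $f$ with $\|f\|_{C^s}\le1$ and a feasible $x^0$ such that every $K$-regular run from $x^0$ without second order corrections makes at least*

$$c_K\,\varepsilon^{-\beta}\quad\text{if } s\ne d,\qquad\qquad c_K\,\frac{\varepsilon^{-1}}{\log^d(1/\varepsilon)}\quad\text{if } s=d,$$

*restorations before reaching $\|g_p\|<\varepsilon$.*

*(ii) There is a single pair $f,x^0$ of this kind for which every such run makes at least $c_K\,\varepsilon^{-\beta}/\log^{3s+1}(1/\varepsilon)$ restorations before reaching $\|g_p\|<\varepsilon$, for all $\varepsilon\le\varepsilon_K$.*

*If corrections are allowed, the same bounds hold for the total number of restorations and nonzero corrections.*

*Proof.* For (i), scale $P_\ell$ by $r=(\varepsilon/\kappa)^{1/s}$, and put $r_e=r$ and $w_e=1$. Take the largest $\ell$ with $r\|a^\ell\|\le\frac14$. The path is admissible by Lemma 4.1(iii). By Lemma 4.1(iv), $3^\ell\ge c\,r^{-\min\{d,s\}}$ if $s\ne d$, and $3^\ell\ge c\,r^{-d}/\log^d(1/r)$ if $s=d$. Lemma 4.2 gives at least $3^\ell-2$ restorations.

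For (ii), scale $P_\ell$ by

$$\bar r_\ell=c\,\ell^{-3}\,3^{-\ell/\min\{d,s\}},$$

and give its edges scale $\bar r_\ell$ and weight $1/\ell$. Starting at the origin, join these blocks end to end for $\ell=1,2,\dots$ Their diameters are $O(\ell^{-2})$. For small $c$, the path therefore converges to a point and stays in $\{\|z\|\le\frac14\}$. Consecutive scales and weights have bounded ratios.

Within one block, (4.1) follows from Lemma 4.1(iii). Suppose that $E_e$ and $E_{e'}$ lie in different blocks, with $e'\ge e+2$. The boxes increase in every coordinate, so the $\ell_1$ distance from $z\in E_e$ to $z'\in E_{e'}$ is the sum of

- the distance from $z$ to the last corner of its block,
- the diagonals of the blocks in between, and
- the distance to $z'$ from the first corner of its block.

We apply Lemma 4.1(ii) to each term and use $(\sum u_i)^s\ge\sum u_i^s$. This gives $\|z-z'\|^s\ge c\sum_{i=e+1}^{e'-1}r_i^s$. Since $r_e$ and $r_{e'}$ are at most $Cr_{e+1}$, (4.1) follows, and the path is admissible.

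Put $\varepsilon_\ell=\kappa\bar r_\ell^{\,s}/\ell$, which is a constant times $3^{-\ell/\beta}\ell^{-3s-1}$. If $\varepsilon_{\ell+1}<\varepsilon\le\varepsilon_\ell$, we apply Lemma 4.2 to the last edge of block $\ell$. It gives at least $3^\ell-2\ge c_K\varepsilon^{-\beta}/\log^{3s+1}(1/\varepsilon)$ restorations. □

Standard implementations are covered by Theorem 4.3. Use least squares multipliers, the provisional radius $n_p(x^{k-1})\rho_{max}$, Gauss–Newton restorations, no corrections, and any matrices $B^k$ with eigenvalues in a fixed interval $[b_1,b_2]\subset(0,\infty)$.

Then $q(\delta_t)\le0$ gives $\|\delta_t\|\le2g_k/b_1$. For small $\tau$, the cylinders keep $|h|\le\frac12$. A Gauss–Newton step then has length at most $|h|$ and replaces $h$ by $h^2/(4\|x\|^2)\le|h|/4$. The loop in step 1 terminates, because $g_p$ has Lipschitz constant $O(\tau)$ and so its norm stays above half its previous value. Such runs are $K$-regular, with $K$ depending only on $b_1$, $b_2$, the dimension and the parameters of Algorithm 2.1.

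## 5. Conclusions.

For $K$-regular runs of DCI, the worst-case number of restorations is $\Theta(\varepsilon^{-\min\{1,d/s\}})$ when $s\ne d$ and $K$ is large enough. Smoothness beyond the number of degrees of freedom reduces this cost automatically. Within R1–R4, no choice of models, multipliers, radii or restoration procedure reduces the exponent further, unless the work is moved into second order corrections.

Two questions remain. When $s=d$, our bounds differ by a factor $\log^d(1/\varepsilon)$. Also, runs with indefinite or nearly singular models, such as the exact Hessians used in the experiments of [1], may violate R3. The example that closes Section 3 shows that runs violating R3 can need more restorations, but we have not determined their worst case.
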